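\documentclass[preprint,11pt]{elsarticle}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,longtable}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{Time-free rendezvous of any number of spacecraft under one shared thrust command: the sharp $\Delta v$ factor $16/\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
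Spacecraft that execute identical body-frame inputs drift apart under the gravity gradient and under the coupling between thrust and relative attitude. Rendezvous planners remove this drift with vehicle-specific impulses. We prove that such impulses are unnecessary when the final time is free. Consider any number of vehicles with known states on elliptic orbits of an inverse-square field. A single command of arbitrarily small magnitude steers all of them exactly to independently chosen elliptic states, provided that no two have the same body-frame position and velocity at either end. If each vehicle could reach its own target through elliptic orbits with a velocity increment of at most $D$, the shared command needs at most $(16/\pi)D$ plus an arbitrarily small margin. The factor $16/\pi\approx5.09$ does not depend on the number of vehicles, the eccentricities, or the size of the transfers, and it is the best possible. The duration is bounded by a polynomial, of large degree, in the number of vehicles and the inverse separations and tolerances. The vehicles may move far apart along the way, and collisions are not modeled. The key step is a sharp lower bound on the mean width of the primer vector locus. Nonlinearity is essential: for small maneuvers of $N$ vehicles over a fixed horizon $T$, the worst-case factor is at least of order $\sqrt{N/\log(2NT)}$.
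\end{abstract}

\end{frontmatter}

\section*{Nomenclature}

\noindent\begin{longtable}{@{}l @{\quad=\quad} p{0.72\textwidth}@{}}
$a,\,\omega$ & shared body-frame acceleration and angular velocity \\
$B(x)$ & sensitivity of the orbit to a velocity increment \\
$\cC(u)$ & velocity increment $\int|u|\,dt$ spent by each vehicle \\
$D$ & bound on the velocity increments of the individual transfers \\
$\cE,\,\cO$ & sets of elliptic states and of elliptic orbits \\
$\Av$ & average over a uniformly distributed unit vector $u\in\R^3$ \\
$g,\,G$ & gravitational acceleration and its gradient \\
$H,\,n$ & orbital energy and mean motion \\
$h_{o,\lambda},\,\Lambda_o(\lambda)$ & support function and peak magnitude of the primer locus \\
$L,\,\bm e$ & angular momentum and eccentricity vectors, $e=|\bm e|$ \\
$Q_i,\,x_i$ & constant attitude offset and reduced state of vehicle $i$ \\
$\Gamma$ & the constant $16/\pi$ \\
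$\Theta_\varphi,\,\phi_t$ & advance of the mean anomaly by $\varphi$, and Kepler flow \\
$\Pi$ & map from a state to its osculating orbit \\
\end{longtable}

\section{Introduction}
\label{sec:intro}

Rendezvous and formation flight are planned with models of relative motion, classically those of Clohessy and Wiltshire~\cite{cw} and of Yamanaka and Ankersen~\cite{ya}. In these models only the difference between the thrust of two vehicles acts on their separation. Each vehicle is therefore given its own maneuver.

Condie, Woodbury, and Goppert~\cite{condie}, building on~\cite{barrau,woodbury}, studied two thrusting vehicles on $\mathrm{SE}_2(3)$. Their central case is \emph{matched control}, in which both vehicles receive the same body-frame inputs. They showed that the shared thrust acts on the separation through the relative attitude, and that this effect can exceed the tidal acceleration. They also identified the gravity mismatch as the one term that keeps the dynamics from being group-affine. Their planner linearizes the error dynamics and compensates with two impulses applied to the deputy alone. This raises a basic question about the model. How much control over relative motion does matched thrust provide by itself, and at what cost?

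For one satellite, controllability among elliptic orbits under arbitrarily weak thrust is known~\cite{caillau,chen}. Steering many systems with one input is the subject of ensemble control, which arose in magnetic resonance~\cite{li} and has been applied to mobile robots~\cite{becker}. Agrachev and Sarychev~\cite{agrachev} proved that finitely many copies of a generic driftless system are simultaneously controllable. Closest to our setting, Kazandjian, Pozzoli, and Sigalotti~\cite{kps} proved exact small-time controllability of finite ensembles of mechanical particles. They use unbounded controls, and in Euclidean space a controlled Gaussian potential in addition to a uniform force. These results give no cost bound that is uniform in the size of the ensemble. We know of no earlier bound of that kind for orbital motion.

We answer the question for the nonlinear two-body dynamics in the elliptic regime, with known states and free final time. The idea is to fire small shared burns in every direction in turn. Before each burn, every vehicle is moved to the point of its own orbit at which that direction serves it. These phase changes can be made by the shared command at almost no cost. The efficiency of the burns is then measured by the mean width of the curve traced by Lawden's primer vector~\cite{lawden}. Describing fuel-limited maneuvers by support functions is classical~\cite{neustadt,marec}, as is phasing by a small change of period. Addressing the members of an ensemble through their frequencies is standard in magnetic resonance.

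The results are the following.
\begin{enumerate}
\item \textit{A sharp primer inequality} (Theorem~\ref{thm:width}). On every ellipse, the peak magnitude of a time-free primer vector is at most $8/\pi$ times the mean width of its locus.

\item \textit{Exact steering at a cost independent of fleet size} (Theorem~\ref{thm:main}). Suppose that the body-frame states are pairwise distinct at both ends. Then one command performs any $N$ prescribed elliptic transfers at once, for $16/\pi$ times the cost of the most expensive one plus any positive margin. The thrust may be arbitrarily small, and the duration is polynomially bounded.

\item \textit{A criterion for rendezvous without individual maneuvers} (Corollary~\ref{cor:rendezvous}). Distinct vehicles on elliptic orbits can meet at a prescribed elliptic state under matched control exactly when their attitudes are pairwise distinct and their body-frame states are pairwise distinct.

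\item \textit{Lower bounds} (Theorem~\ref{thm:sharp} and Proposition~\ref{prop:horizon}). The factor $16/\pi$ cannot be reduced, whatever the duration and thrust level. For small maneuvers over a fixed horizon, no factor independent of $N$ exists.
\end{enumerate}

Section~\ref{sec:prelim} reduces the fleet to Kepler particles in a common force field. Section~\ref{sec:width} proves the primer inequality, and Section~\ref{sec:phase} develops phase control. Section~\ref{sec:planning} constructs the shared command. Section~\ref{sec:sharp} gives the lower bounds and the limits of the method, and Section~\ref{sec:conclusions} closes with open questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Equations of Motion and Reduced States}

Units are chosen so that the gravitational parameter is one. Thus $g(p)=-p/|p|^3$, and its gradient $G(p)=(3pp^\top/|p|^2-I)/|p|^3$ is invertible. As in~\cite{condie}, vehicle $i\in\{1,\dots,N\}$ has a state $X_i=(R_i,v_i,p_i)\in\mathrm{SE}_2(3)$, and under matched control
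\begin{equation}
\dot p_i=v_i,\qquad \dot v_i=R_i\,a+g(p_i),\qquad \dot R_i=R_i[\omega]_\times .
\label{eq:eom}
\end{equation}
The history $\omega(t)$ may be prescribed arbitrarily. Let $\dot{\bar R}=\bar R[\omega]_\times$ with $\bar R(0)=I$. Then $Q_i:=R_i\bar R^\top$ is constant and equal to $R_i(0)$. Define the \emph{reduced state} and the \emph{command} by
\[
x_i=(q_i,w_i):=(Q_i^\top p_i,\,Q_i^\top v_i),\qquad u:=\bar R\,a .
\]
Since $g$ commutes with rotations, \eqref{eq:eom} becomes, without approximation,
\begin{equation}
\dot q_i=w_i,\qquad \dot w_i=g(q_i)+u,\qquad i=1,\dots,N.
\label{eq:reduced}
\end{equation}
Commands are bounded measurable functions on a finite interval. The cost $\cC(u)=\int|u|\,dt=\int|a|\,dt$ is the velocity increment spent by each vehicle.

A \emph{configuration} is an $N$-tuple $x=(x_i)$, with norm $\|x\|=\max_i|x_i|$. It is \emph{$\gamma$-separated} if $|x_i-x_j|\ge\gamma$ for $i\ne j$. Because $Q_i^\top=\bar RR_i^\top$, the number $|x_i-x_j|$ is the distance between the body-frame states $(R_i^\top p_i,R_i^\top v_i)$ and $(R_j^\top p_j,R_j^\top v_j)$. By uniqueness of solutions, two reduced states that agree at one time agree at all times.

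\subsection{Orbits and Primer Vectors}

For a single state $x=(q,w)$ put
\[
H=\tfrac12|w|^2-|q|^{-1},\qquad L=q\times w,\qquad \bm e=w\times L-q/|q| .
\]
On the elliptic domain $\cE=\{H<0,\ L\ne0\}$ the mean motion is $n=(-2H)^{3/2}$. The map $\Pi(x)=(L,\bm e)\in\R^6$ makes $\cE$ a smooth circle bundle over the manifold of orbits
\[
\cO=\{(L,\bm e):L\neq0,\ L\cdot\bm e=0,\ |\bm e|<1\}.
\]
Advancing the mean anomaly by $\varphi$ defines a smooth free circle action $\Theta_\varphi$ on $\cE$. The coasting flow is $\phi_t(x)=\Theta_{n(x)t}(x)$, and it acts on configurations componentwise.

With the $6\times3$ matrix $B=\partial\Pi/\partial w$, every solution of~\eqref{eq:reduced} satisfies
\begin{equation}
\frac{d}{dt}\Pi(x_i)=B(x_i)\,u .
\label{eq:gauss}
\end{equation}
For $\lambda\in\R^6$, the vector $y=B(x)^\top\lambda$ is the time-free \emph{primer}. Its \emph{locus} on an orbit $o$ is the closed curve traced as $x$ runs over $\Pi^{-1}(o)$. The support function and peak magnitude of the locus are
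\[
h_{o,\lambda}(u):=\max_{x\in\Pi^{-1}(o)}\lambda^\top B(x)u,
\qquad
\Lambda_o(\lambda):=\max_{x\in\Pi^{-1}(o)}|B(x)^\top\lambda| .
\]

\subsection{Individual Transfers}

An \emph{individual transfer} is a motion of one vehicle in $\cE$, of any finite duration, under its own integrable acceleration and finitely many impulses. The velocity segment swept by an impulse counts as part of the motion. The cost is the total velocity increment.

Call a continuous curve $o:[0,D]\to\cO$ \emph{admissible, of length $D$}, if
\begin{equation}
\bigl|\lambda^\top\bigl(o(s')-o(s)\bigr)\bigr|\le\int_s^{s'}\Lambda_{o(\tau)}(\lambda)\,d\tau
\qquad\text{for all }s\le s',\ \lambda\in\R^6 .
\label{eq:admissible}
\end{equation}
By~\eqref{eq:gauss}, an individual transfer of cost at most $D$ gives such a curve: parameterize its osculating orbit by the increment spent so far, and hold the curve constant once the transfer has ended. Reversal and concatenation preserve admissibility.

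\section{Mean Width of the Primer Locus}
\label{sec:width}

A vehicle that chooses both the place and the direction of a burn can raise $\lambda^\top\Pi$ at the rate $\Lambda_o(\lambda)$ per unit cost. If it chooses only the place, and the direction is uniformly distributed, the mean rate is $\Av h_{o,\lambda}$, which is half the mean width of the locus. This section compares the two rates.

Fix an orbit with eccentricity $e$ and unit normal $\hat n$. Let $f$ and $E$ be the true and eccentric anomalies, and let $\hat t=\hat n\times q/|q|$. Identify the orbital plane with $\mathbb C$ so that $\hat t=\ee^{\ii f}$. A star denotes complex conjugation, a dot the real inner product, and subscripts $1,2,3$ the real, imaginary, and normal components. Put
\[
\zeta=\ee^{\ii E},\qquad \beta=\frac{e}{1+\sqrt{1-e^2}},\qquad \sigma=\frac{1+\beta^2}{2}.
\]
The standard relations between the anomalies are then $\hat t=(\zeta-\beta)/(1-\beta\zeta)$ and $e\sigma=\beta$.

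\begin{lemma}[Normal form of the primer]
\label{lem:normal}
Every time-free primer can be written as
\begin{equation}
y=c+z,\qquad z=\frac{(c_0+c\cdot\hat t)\,\hat t+(d\cdot\hat t)\,\hat n}{1+e\cos f},
\label{eq:primer}
\end{equation}
with constants $c,d\in\mathbb C$ and $c_0\in\R$. If $|c|=1$, then
\begin{equation}
z=\sigma c-\beta^2c_1+\sigma c^*\zeta\hat t+\cA(\zeta-e).
\label{eq:normal}
\end{equation}
Here $\cA(\xi)=A\xi+A'\xi^*+(d'\cdot\xi)\hat n$ is a real-linear map from $\mathbb C$ to $\R^3$, and its coefficients $A,A',d'\in\mathbb C$ satisfy
\begin{equation}
c_2\im A\ge0,\qquad e(A+A')=2\beta\re A-\beta^2c_1 .
\label{eq:relations}
\end{equation}
\end{lemma}

\begin{lemma}[First-moment bound]
\label{lem:moment}
Let $|c|=1$, and write a uniformly distributed unit vector as
\begin{equation}
u=\sqrt{1-u_3^2}\;c^*\ee^{2\ii\vartheta}+u_3\hat n,
\label{eq:u}
\end{equation}
with $u_3$ and $\vartheta$ independent and uniform on $[-1,1]$ and $[0,2\pi]$. Every real-linear map $\cA:\mathbb C\to\R^3$, with Frobenius norm $\|\cA\|_F$, satisfies
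\[
\Av\bigl|u\cdot\cA(\ee^{\ii\vartheta})\bigr|\ge\frac{\sqrt{15}}{16}\,\|\cA\|_F .
\]
\end{lemma}

Formula~\eqref{eq:primer} is the periodic part of Lawden's solution~\cite{lawden}. The two lemmas are proved in \ref{app:normal} and \ref{app:moment}.

\begin{theorem}[Primer width inequality]
\label{thm:width}
Let $\Gamma=16/\pi$. For every $o\in\cO$ and $\lambda\in\R^6$,
\begin{equation}
\Lambda_o(\lambda)\le\Gamma\;\Av h_{o,\lambda}.
\label{eq:width}
\end{equation}
Equality holds when $e=c_0=d=0$.
\end{theorem}

\begin{proof}
Write $h=h_{o,\lambda}$, and let $y_0=c+z_0$ be a point of the locus of largest magnitude, attained at $\zeta=\zeta_0$. We may assume $y_0\neq0$, and we put $\hat y=y_0/|y_0|$. Translating the locus does not change $\Av h$. The in-plane part $u_\parallel$ of $u$ satisfies $\Av|u_\parallel|=\pi/4$.

\emph{A segment and a circle in the convex hull.}
Let $Z$ be the convex hull of the curve $z$. Choose $f$ with $c\cdot\hat t=0$. By~\eqref{eq:primer}, $z(f+\pi)$ is then a negative multiple of $z(f)$, so $Z$ contains the segment $[0,z_0]$. If $c=0$, this gives $\Av h\ge\frac12\Av|u\cdot z_0|=|y_0|/4$, which implies~\eqref{eq:width}. Otherwise rescale so that $|c|=1$.

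The equation $\zeta\hat t=\ee^{2\ii\vartheta}$ is quadratic in $\zeta$. Its roots lie on the unit circle and equal
\begin{equation}
\zeta_\pm=\tfrac{\beta}{2}\bigl(1-\ee^{2\ii\vartheta}\bigr)\pm\ee^{\ii\vartheta}\sqrt{1-\beta^2\sin^2\vartheta}.
\label{eq:roots}
\end{equation}
Since $\beta=\frac\beta2(1-\ee^{2\ii\vartheta})+\beta\cos\vartheta\,\ee^{\ii\vartheta}$, the chord from $\zeta_-$ to $\zeta_+$ passes through $\beta$ for every $\vartheta$. The corresponding convex combination of~\eqref{eq:normal} is a fixed vector plus $\sigma c^*\ee^{2\ii\vartheta}$. Hence $Z$ contains a circle of radius $\sigma$ parallel to the orbital plane.

\emph{Case 1: $\hat y\cdot c\le\frac53\sigma$.}
The width of $Z$ in the direction $u$ is at least $\max(|u\cdot z_0|,2\sigma|u_\parallel|)$. For this step only, rotate the in-plane axes so that the second is orthogonal to $z_0$. Then
\begin{equation}
\Av\max\bigl(|u\cdot z_0|,\,2\sigma|u_\parallel|\bigr)\ge\Av\max\bigl(|z_0||u_1|,\,2\sigma|u_\parallel|\bigr).
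\label{eq:tilt}
\end{equation}
Indeed, by homogeneity $u$ may be replaced by a standard Gaussian vector. Given $u_2$, the variables $|u\cdot z_0|$ and $|z_0||u_1|$ have the same law. The probability that a maximum exceeds a level is at least the larger of the two separate probabilities. On the right of~\eqref{eq:tilt} it equals that value, because both entries increase with $|u_1|$. This proves~\eqref{eq:tilt}.

Evaluating the right side and splitting the integral at $\psi=\arcsin(\pi/4)$ gives
\[
\Gamma\,\Av h\ge\frac4\pi\int_0^{\pi/2}\max(|z_0|\cos\psi,\,2\sigma)\,d\psi
\ge|z_0|+\frac{8\sigma}{\pi}\arccos\frac\pi4\ge|z_0|+\frac53\sigma,
\]
where the last step uses $\cos(5\pi/24)>0.79>\pi/4$. Since $|y_0|\le\hat y\cdot c+|z_0|$, inequality~\eqref{eq:width} follows.

\emph{Case 2: $\hat y\cdot c>\frac53\sigma$.}
Put $\epsilon=|\hat y-c|$. Then $\epsilon^2=2-2\hat y\cdot c<\frac13(1-5\beta^2)$, so $\beta^2<\frac15$ and $\epsilon<1$. Since $e\le2\beta$,
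\begin{equation}
e\epsilon^2+e^2\epsilon^2\le\tfrac23\beta(1-5\beta^2)+\tfrac43\beta^2(1-5\beta^2)\le\frac{4}{9\sqrt{15}}+\frac1{15}<\frac15 .
\label{eq:small}
\end{equation}
For $u$ as in~\eqref{eq:u}, bound $h(u)$ from below by the better of the two points~\eqref{eq:roots}. By~\eqref{eq:normal} there is a fixed vector $y_c$ with
\[
h(u)\ge u\cdot y_c+\sigma|u_\parallel|-\tfrac\beta2\,u\cdot\cA(\ee^{2\ii\vartheta})+\sqrt{1-\beta^2}\,\bigl|u\cdot\cA(\ee^{\ii\vartheta})\bigr| .
\]
The mean of $u\cdot\cA(\ee^{2\ii\vartheta})$ is $\frac\pi4\re(cA)$, and~\eqref{eq:relations} gives
\[
2\beta\re(cA)\le2\beta c_1\re A=c\cdot\cA(e)+\beta^2c_1^2 .
\]
Lemma~\ref{lem:moment} and $1-\beta^2>\frac45$ therefore yield
\begin{equation}
\Gamma\,\Av h\ge2+2\beta^2-\beta^2c_1^2-c\cdot\cA(e)+\frac{\sqrt{12}}{\pi}\|\cA\|_F .
\label{eq:lower}
\end{equation}
On the other hand, by~\eqref{eq:normal} and $1+2\sigma=2+\beta^2$,
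\begin{equation}
|y_0|=\hat y\cdot y_0\le2+\beta^2-\beta^2c_1\hat y_1+\hat y\cdot\cA(\zeta_0)-\hat y\cdot\cA(e).
\label{eq:upper}
\end{equation}
Subtracting~\eqref{eq:upper} from~\eqref{eq:lower} leaves
\[
\Gamma\,\Av h-|y_0|\ge\beta^2(1-\epsilon)+\frac{\sqrt{12}}{\pi}\|\cA\|_F-\Bigl[\hat y\cdot\cA(\zeta_0)-e\,(\hat y-c)\cdot\cA(1)\Bigr].
\]
The bracket is the Frobenius product of $\cA$ with $\hat y\otimes\zeta_0-e(\hat y-c)\otimes1$. Because $\hat y\cdot(\hat y-c)=\epsilon^2/2$, the squared norm of this matrix is at most $1+e\epsilon^2+e^2\epsilon^2$. By~\eqref{eq:small} this is less than $6/5$, and $6/5<12/\pi^2$. Hence the right side is nonnegative.

\emph{Equality.}
If $e=c_0=d=0$ and $|c|=1$, the locus is the circle of radius $\frac12$ about $\frac32c$, so
\begin{equation}
h(u)=\tfrac32\,c\cdot u+\tfrac12|u_\parallel|,\qquad \Av h=\frac\pi8,\qquad \Lambda_o(\lambda)=2,
\label{eq:extremal}
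\end{equation}
and~\eqref{eq:width} is an equality.
\end{proof}

\section{Phase Control at Vanishing Cost}
\label{sec:phase}

This section shows that a shared command of negligible cost can place every vehicle near any chosen point of its own orbit.

\subsection{Conventions}

Fix a compact set $\cK\subset\cO$, a compact neighborhood $\cK'$ of it in $\cO$, and a number $D_{\max}>0$. The letter $C$ denotes positive constants that depend only on these data, and never on $N$. The parameter $\delta$ satisfies
\[
0<\delta\le\min(\delta_0,\,1/N),
\]
where $\delta_0$ is chosen last, small in terms of the finitely many constants $C$. In this section and the next, the configurations and curves under discussion have their orbits within $C\delta_0$ of $\cK$. The estimates show that the resulting motions do too, so by a first-exit argument they stay over $\cK'$. There, smoothness, compactness, and Gronwall's inequality give the following facts.
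\begin{itemize}
\item[(F1)] A command changes each orbit by at most $C\,\cC(u)$, whatever its duration.
\item[(F2)] Every point of $\Pi^{-1}(o)$ lies within $C|o-o'|$ of $\Pi^{-1}(o')$.
\item[(F3)] $\Theta_\varphi(x)$ is Lipschitz in $(\varphi,x)$, and $|\Theta_\varphi(x)-x|\ge|\varphi|/C$ for $|\varphi|\le1$.
\item[(F4)] Over a time at most one, a command displaces a state from its coasting arc by at most $C\,\cC(u)$. The distance between two states driven by that command changes by a factor of at most $C$.
\end{itemize}

\subsection{Local Steering Away from Resonance}

The variable $\xi_i(t)=\phi_{-t}(x_i(t))$ obeys
\begin{equation}
\dot\xi_i=F(t,\xi_i)\,u,\qquad F(t,\xi):=(\partial_w\phi_{-t})(\phi_t(\xi)).
\label{eq:variation}
\end{equation}
Differentiating $\phi_{-t}(x)=\Theta_{-n(x)t}(x)$ shows that
\[
F(t,\xi)=F_0\bigl(n(\xi)t,\xi\bigr)+t\,F_1\bigl(n(\xi)t,\xi\bigr),
\]
where $F_0$ and $F_1$ are smooth and $2\pi$-periodic in the first argument. Thus $|F|\le C(1+t)$ and $|\partial_\xi F|\le C(1+t)^2$ for $t\ge0$. The Fourier coefficients $\hat F_m(k,\xi)$, $m\in\{0,1\}$, are absolutely summable in $k$, uniformly in $\xi$.

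The function $y(t)=F(t,\xi)^\top\lambda$ is the velocity part of the adjoint solution with initial value $\lambda$. It satisfies $\ddot y=Gy$, and it vanishes identically only if $\lambda=0$. Suppose that $\hat F_m(k,\xi)^\top\lambda=0$ for both $m$ and all $k\ge1$. Then $y$ is affine in $t$, so $Gy=0$, and hence $\lambda=0$. By compactness there is therefore an integer $k_0$ such that
\begin{equation}
\max_{1\le k\le k_0,\ m\in\{0,1\}}\bigl|\hat F_m(k,\xi)^\top\lambda\bigr|\ge|\lambda|/C
\qquad\text{whenever }\Pi(\xi)\in\cK'.
\label{eq:harmonics}
\end{equation}
Call a configuration \emph{$\delta$-nonresonant} if its mean motions satisfy $|kn_i-ln_j|\ge\delta$ for all $i\ne j$, $1\le k\le k_0$, and $l\in\mathbb Z$.

\begin{lemma}[Exact local steering]
\label{lem:local}
Let $x$ be $\delta$-nonresonant, and put $T=\delta^{-4}$ and $r=\delta^{15}$. If $x'$ and $x''$ are within $r$ of $x$, then a command of duration $T$ with $|u|\le\delta$ and $\cC(u)\le\delta$ steers $x'$ exactly to $\phi_T(x'')$.
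\end{lemma}

\begin{proof}
\emph{Separation of frequencies.}
Let $Y(t)=\sum_jF(t,x_j)^\top\lambda_j$, where $\max_j|\lambda_j|=|\lambda_i|=1$. Take $k$ and $m$ from~\eqref{eq:harmonics} for $(x_i,\lambda_i)$. Fix $\chi\in C_c^\infty(0,1)$ with $\int s^m\chi\,ds=1$ and $\int s^{1-m}\chi\,ds=0$. Expanding $Y$ in its Fourier series gives
\[
\Bigl|\frac1T\int_0^T\chi(t/T)\,\ee^{-\ii kn_it}\,Y(t)\,dt-T^m\hat F_m(k,x_i)^\top\lambda_i\Bigr|\le\frac{CNT}{(\delta T)^2}\le C\delta .
\]
Here every term other than the $k$th harmonics of vehicle $i$ has a frequency at least $\delta$ away from $kn_i$, and has been integrated by parts twice. Consequently
\begin{equation}
\int_0^T|Y|\,dt\ge\frac TC\max_j|\lambda_j|
\qquad\text{for all }(\lambda_j).
\label{eq:observability}
\end{equation}

\emph{Linear problem.}
The vectors $\bigl(\int_0^TF(t,x_j)u\,dt\bigr)_j$ with $|u|\le1$ form a compact convex subset of $\R^{6N}$. Its support function is the left side of~\eqref{eq:observability}, so it contains $T/C$ times each coordinate vector. Hence there is a linear map $\Delta\mapsto u_\Delta$ with
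\[
\int_0^TF(t,x_j)\,u_\Delta\,dt=\Delta_j\quad\text{for all }j,
\qquad \sup|u_\Delta|\le CN\|\Delta\|/T .
\]

\emph{Nonlinear problem.}
Apply $u_\Delta$ to $x'$, with $\|\Delta\|\le3r$. Its magnitude and its cost are at most $CNr\le\delta$. By~\eqref{eq:variation}, $\|\xi(t)-x\|\le CTNr$ on $[0,T]$. Therefore $\xi(T)=x'+\Delta+\rho(\Delta)$, where $\rho$ is continuous and
\[
\|\rho(\Delta)\|\le CT^2\cdot TNr\cdot Nr\le C\delta r\le r .
\]
The map $\Delta\mapsto x''-x'-\rho(\Delta)$ sends the ball $\|\Delta\|\le3r$ into itself. By Brouwer's theorem it has a fixed point, and there $\xi(T)=x''$.
\end{proof}

\subsection{Leaving Resonance and Resetting the Phases}

Vehicles that have met share a mean motion, so resonance cannot be excluded by assumption. One short burn removes it.

\begin{lemma}[Splitting the mean motions]
\label{lem:split}
Let $x$ be $\delta$-separated. A command of duration at most one, with $|u|\le\delta$ and $\cC(u)\le\delta$, steers $x$ to a $\delta^{18}$-nonresonant configuration. A command with the same bounds steers some $\delta^{18}$-nonresonant configuration to $x$.
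\end{lemma}

\begin{proof}
\emph{Reduction to energies.}
The mean motions are bounded above and away from zero, so only $1\le l\le C$ needs attention. For these $l$ we have $|kn_i-ln_j|\ge|H_i-\varrho H_j|/C$, where $\varrho=(l/k)^{2/3}$ ranges over a fixed finite set. Moreover,
\[
\frac{d}{dt}(H_i-\varrho H_j)=u\cdot(w_i-\varrho w_j).
\]
Let $W(t)$ be the value of $w_i-\varrho w_j$ along the coasting arcs. We claim that
\begin{equation}
|W(0)|+|\dot W(0)|+|\ddot W(0)|\ge\delta/C .
\label{eq:jet}
\end{equation}
For $\varrho=1$ this follows from the separation, because $\dot W=g(q_i)-g(q_j)$ and $g$ is a diffeomorphism of $\R^3\setminus\{0\}$. For $\varrho\ne1$, the equations $W=\dot W=0$ force $w_i=\varrho w_j$ and $q_i=\varrho^{-1/2}q_j$. Then $\ddot W=(\varrho^{5/2}-\varrho)G(q_j)w_j\ne0$, and compactness gives~\eqref{eq:jet}.

\emph{Choice of the burn.}
Put $\tau=\delta^2$ and $J=\delta^9$, and apply $u(t)=J\tau^{-1}U(t/\tau)$ on $[0,\tau]$. Here $U$ lies in the unit ball of the nine-dimensional space of $\R^3$-valued quadratic polynomials, with the $L^2[0,1]$ inner product. The bounds on $u$ hold. By (F4), the final value of $H_i-\varrho H_j$ is within $CJ^2$ of
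\begin{equation}
H_i(0)-\varrho H_j(0)+J\,\langle U,W(\tau\,\cdot)\rangle .
\label{eq:affine}
\end{equation}
By Taylor's formula and~\eqref{eq:jet}, the projection of $W(\tau\,\cdot)$ onto the quadratic polynomials has norm at least $\delta\tau^2/C-C\tau^3\ge\delta^5/C$. The set of $U$ for which~\eqref{eq:affine} has magnitude at most $J\delta^8$ is thus a slab of width at most $C\delta^3$. There are at most $CN^2\le C\delta^{-2}$ such slabs, so they cover a fraction at most $C\delta$ of the ball. For any $U$ outside them, all the final gaps are at least $\delta^{17}-C\delta^{18}$, which proves the first statement. The same argument on $[-\tau,0]$, integrated backward from $x$, proves the second.
\end{proof}

\begin{lemma}[Rephasing]
\label{lem:rephase}
Let $x$ be $\delta$-separated, and let $x'$ be any configuration with $\Pi(x_i')=\Pi(x_i)$ for all $i$. A command with $|u|\le\delta$, $\cC(u)\le2\delta$, and duration at most $1+\delta^{-288}$ steers $x$ to within $C\delta$ of $x'$.
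\end{lemma}

\begin{proof}
Put $\delta_1=\delta^{18}$ and $T'=\delta_1^{-16}$. Lemma~\ref{lem:split} leads to a $\delta_1$-nonresonant configuration $\tilde x$. By (F1) and (F2), there are angles $\varphi_i$ with $|\Theta_{\varphi_i}(\tilde x_i)-x_i'|\le C\delta$.

Rescaling the velocity changes $n$ at a rate bounded away from zero. Hence there is a state $x_i''$ within $C/T'\le\delta_1^{15}$ of $\tilde x_i$ such that $n(x_i'')T'\equiv\varphi_i$ modulo $2\pi$. Lemma~\ref{lem:local} with parameter $\delta_1$, followed by a coast, steers $\tilde x$ to $\phi_{T'}(x'')$ in time $T'$. The $i$th component is then $\Theta_{\varphi_i}(x_i'')$, which is within $C\delta$ of $x_i'$ by (F3).
\end{proof}

\section{Matched-Control $\Delta v$ Planning}
\label{sec:planning}

\subsection{Following All Transfers at Once}

The construction uses the Shapley--Folkman lemma~\cite{starr}. For sets $S_1,\dots,S_M\subset\R^6$, it states that each point of $\sum_k\operatorname{conv}S_k$ is a sum of points $s_k\in\operatorname{conv}S_k$, with $s_k\in S_k$ for all but at most six indices.

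\begin{proposition}[Approximate transfer]
\label{prop:approx}
Let $o_1,\dots,o_N$ be admissible curves of length $D\le D_{\max}+1$. Let $x$ be a $\delta$-separated configuration on the orbits $o_i(0)$, and let $x'$ be any configuration on the orbits $o_i(D)$. Then a command with
\[
|u|\le\delta,\qquad \cC(u)\le\Gamma D+C\delta
\]
steers $x$ to within $C\delta$ of $x'$. The orbit of vehicle $i$ stays within $C\delta$ of the curve $o_i$. The duration is at most $C\delta^{-k_1}$, with $k_1$ an absolute constant.
\end{proposition}

\begin{proof}
Partition the unit sphere into $M\le C\delta^{-2}$ cells of diameter at most $\delta$. Let $u_k$ be a point of the $k$th cell, and let $\alpha_k\le C\delta^2$ be its fraction of the total area. Divide $[0,D]$ into $\lceil D/\delta\rceil$ steps of equal length $\ell\le\delta$. Each step uses $M$ burns, the $k$th of size $\Gamma\ell\alpha_k$ in the direction $u_k$.

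\emph{Where each vehicle should be.}
Consider vehicle $i$ and the step $[s,s+\ell]$. Put $o=o_i(s)$ and $\Delta_i=o_i(s+\ell)-o$. By~\eqref{eq:admissible}, (F2), and Theorem~\ref{thm:width},
\[
\lambda^\top\Delta_i\le\ell\,\Lambda_o(\lambda)+C\ell\delta|\lambda|
\le\Gamma\ell\sum_k\alpha_kh_{o,\lambda}(u_k)+C\ell\delta|\lambda|
\qquad\text{for all }\lambda .
\]
As a function of $\lambda$, the first term on the right is the support function of $\sum_k\operatorname{conv}S_k$, where $S_k=\{\Gamma\ell\alpha_kB(\xi)u_k:\xi\in\Pi^{-1}(o)\}$. So $\Delta_i$ lies within $C\ell\delta$ of this convex set. Each $S_k$ has diameter at most $C\ell\delta^2$. The Shapley--Folkman lemma therefore gives points $x_{ik}\in\Pi^{-1}(o)$ with
\begin{equation}
\Bigl|\Delta_i-\Gamma\ell\sum_k\alpha_kB(x_{ik})\,u_k\Bigr|\le C\ell\delta .
\label{eq:selection}
\end{equation}
These points depend on the vehicle, but the burns do not.

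\emph{Executing one burn.}
Suppose that the current configuration is $\delta^4$-separated, as it is initially. Let $\hat x_i$ be a point of the current orbit of vehicle $i$ that is nearest to $x_{ik}$. By (F3), the $N$ candidates $\Theta_{j\delta/N}(\hat x_i)$, $1\le j\le N$, are within $C\delta$ of $\hat x_i$ and at least $\delta^2/C$ apart. Choose one candidate for each vehicle in turn. Each earlier choice is closer than $\delta^2/(2C)$ to at most one candidate, so the chosen configuration can be made $\delta^2/(2C)$-separated.

Move to within $C\delta^4$ of it by Lemma~\ref{lem:rephase} with parameter $\delta^4$. Then apply the constant command $\Gamma\ell\alpha_k\delta^{-1}u_k$ for a time $\delta$. Its magnitude is at most $C\delta^2\le\delta$. By (F4) the result is again $\delta^4$-separated, so the procedure can be repeated.

\emph{Accumulated error.}
Let $\epsilon$ be the largest distance from an actual orbit to the corresponding $o_i(s)$ at the start of a step. The rephasings in the step cost at most $2M\delta^4\le C\delta^2$, and the burns cost $\Gamma\ell$. By (F1)--(F4), vehicle $i$ is within $C(\epsilon+\delta)$ of $x_{ik}$ throughout burn $k$. Comparing~\eqref{eq:gauss} with~\eqref{eq:selection}, the error after the step is at most
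\[
(1+C\ell)\,\epsilon+C\delta^2 .
\]
There are at most $C/\delta$ steps, of total length $D$, so the error never exceeds $C\delta$. By (F2), a last rephasing ends within $C\delta$ of $x'$.

The burns cost $\Gamma D$ in total. There are at most $C\delta^{-3}$ rephasings, of total cost at most $C\delta$, and Lemma~\ref{lem:rephase} bounds the duration of each.
\end{proof}

\subsection{Exact Transfer}

\begin{theorem}[Fleet transfer under one command]
\label{thm:main}
Let $\cK\subset\cO$ be compact, and let $x^0,x^1\in\cE^N$ be $\gamma$-separated for some $\gamma>0$. Suppose that each $x_i^0$ is joined to $x_i^1$ by an individual transfer of cost at most $D\le D_{\max}$ whose orbits lie in $\cK$. Then for all $\eta>0$ and $a_{\max}>0$, one command steers $x^0$ exactly to $x^1$ with
\begin{equation}
|u|\le a_{\max},\qquad \cC(u)\le\frac{16}{\pi}D+\eta .
\label{eq:main}
\end{equation}
The orbit of each vehicle stays elliptic and within $\eta$ of the set of orbits visited by its individual transfer. The duration is at most
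\[
C\bigl(N+\gamma^{-1}+\eta^{-1}+a_{\max}^{-1}\bigr)^{k_2},
\]
where $k_2$ is an absolute constant and $C$ depends only on $\cK$ and $D_{\max}$.
\end{theorem}

\begin{proof}
Take $\delta=\min(\delta_0,1/N,\gamma,a_{\max},\eta/C)$ with $C$ large, and put $\delta_1=\delta^{18}$ and $\delta_2=\delta_1^{16}$. The command has three parts, which we construct from last to first.

By the second statement of Lemma~\ref{lem:split}, some $\delta_1$-nonresonant configuration $\tilde x$ is steered exactly to $x^1$ at a cost of at most $\delta$.

Let $x^\sharp=\phi_{-T}(\tilde x)$ with $T=\delta_1^{-4}$. It has the same orbits as $\tilde x$, so it is also $\delta_1$-nonresonant. By Lemma~\ref{lem:local}, every configuration within $\delta_1^{15}$ of $x^\sharp$ can be steered exactly to $\tilde x$ at a cost of at most $\delta_1$.

For each vehicle, follow the admissible curve of its individual transfer, and then the reverse of the curve that its orbit traces from $\tilde x_i$ to $x_i^1$. This gives an admissible curve of length $D+\delta$ from $\Pi(x_i^0)$ to $\Pi(x_i^\sharp)$. Proposition~\ref{prop:approx} with parameter $\delta_2$ steers $x^0$ to within $C\delta_2\le\delta_1^{15}$ of $x^\sharp$.

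The three parts together satisfy $|u|\le\delta$ and cost at most $\Gamma D+C\delta$. They keep each orbit within $C\delta$ of those of the individual transfer. Their total duration is at most $C$ times an absolute power of $1/\delta$.
\end{proof}

\subsection{Special Cases}

For $r_c>0$, let $\cE(r_c)$ be the set of elliptic states with pericenter radius greater than $r_c$. Any two states of $\cE(r_c)$ are joined by an individual transfer inside $\cE(r_c)$~\cite[Prop.~1]{chen}.

\begin{corollary}[Complete controllability]
\label{cor:control}
Under any positive thrust bound, any configuration of pairwise distinct states in $\cE(r_c)$ can be steered exactly to any other, with every vehicle remaining in $\cE(r_c)$. Let $\cC_\star$ be the infimum of the cost of doing so. Let $D_\star$ be the largest of the $N$ infimal costs of the individual transfers in $\cE(r_c)$. Then
\[
D_\star\le\cC_\star\le\frac{16}{\pi}D_\star .
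\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to nearly optimal individual transfers. Their orbits form a compact set, so a small $\eta$ preserves the pericenter constraint. The lower bound holds because a shared command gives each vehicle an individual transfer.
\end{proof}

\begin{corollary}[Rendezvous without individual maneuvers]
\label{cor:rendezvous}
Let $X_1(0),\dots,X_N(0)$ be distinct elements of $\mathrm{SE}_2(3)$ with $(p_i(0),v_i(0))\in\cE$, and let $(p,v)\in\cE$. Matched inputs can bring all the vehicles to $(p,v)$ at a common time if and only if the attitudes $R_i(0)$ are pairwise distinct and the reduced states $x_i(0)$ are pairwise distinct. In that case the bounds~\eqref{eq:main} can be met.
\end{corollary}

\begin{proof}
The reduced targets are $x_i^1=(Q_i^\top p,Q_i^\top v)$. Since $p\times v\ne0$, we have $x_i^1=x_j^1$ exactly when $Q_i=Q_j$. Sufficiency now follows from Theorem~\ref{thm:main}. Conversely, suppose that the vehicles meet. By uniqueness of solutions, $x_i(0)=x_j(0)$ is equivalent to $x_i^1=x_j^1$, and hence to $Q_i=Q_j$. If either equality held then both would, giving $X_i(0)=X_j(0)$.
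\end{proof}

\begin{remark}[Role of the two error sources]
In a uniform field $g$, the same change of variables gives $\ddot q_i=Q_i^\top g+u$. No difference $q_i-q_j$ can then be influenced by the command. The gravity mismatch that spoils the group-affine structure in~\cite{condie} is thus the source of all control over these differences. The attitude error compensated in~\cite{condie} is, by Corollary~\ref{cor:rendezvous}, necessary for a matched-control rendezvous.
\end{remark}

\section{Lower Bounds and Scope}
\label{sec:sharp}

\subsection{Sharpness of the Factor}

\begin{theorem}[Optimality of $16/\pi$]
\label{thm:sharp}
For every $\Gamma'<16/\pi$ there are a number $D>0$, a rendezvous state, and a fleet satisfying the conditions of Corollary~\ref{cor:rendezvous}, with the following properties. The vehicles start arbitrarily close together on one circular orbit. Each can reach the rendezvous state with a coast and one impulse of size $D$. Every shared command that brings all of them there, of any duration and magnitude, costs more than $\Gamma'D$. If $\Gamma'<4$, two vehicles suffice.
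\end{theorem}

\begin{proof}
Work with the physical states $(p_i,v_i)$. Let $o$ be a circular orbit of unit radius, let $\lambda_e$ be a unit vector in its plane, and put $\lambda=(0,\lambda_e)$. By~\eqref{eq:app_primer}, the primer has $c=\hat n\times\lambda_e$ and $c_0=d=0$, so $h=h_{o,\lambda}$ is given by~\eqref{eq:extremal}. Take the rendezvous state $(\lambda_e,(1+D)c)$. It is reached from $o$ by a tangential impulse of size $D$, which raises $\lambda^\top\Pi$ by $2D+D^2$.

Given $\epsilon>0$, choose distinct rotations $Q_1,\dots,Q_N$ such that
\begin{equation}
\frac1N\sum_ih(Q_iu)\le\Bigl(\frac\pi8+\epsilon\Bigr)|u|\qquad\text{for all }u .
\label{eq:design}
\end{equation}
Sufficiently many independent uniform rotations will do, by the law of large numbers on a finite net of directions and the Lipschitz continuity of $h$. Vehicles placed at a single point of $o$ with these attitudes have distinct reduced states. The same is therefore true for all nearby placements.

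Suppose that a command of cost at most $6D$ achieves the rendezvous. For small $D$, (F1) keeps all orbits within $CD$ of $o$. Vehicle $i$ has thrust acceleration $Q_iu$, so~\eqref{eq:gauss}, (F2), and~\eqref{eq:design} give
\[
\frac{d}{dt}\,\frac1N\sum_i\lambda^\top\Pi(p_i,v_i)\le\Bigl(\frac\pi8+\epsilon+CD\Bigr)|u| .
\]
Hence $\cC(u)\ge2D/(\pi/8+\epsilon+CD)$, which exceeds $\Gamma'D$ when $\epsilon$ and $D$ are small. A command costing more than $6D$ also exceeds $\Gamma'D$.

For two vehicles, let $Q_1=I$ and let $Q_2$ be the half-turn about $\hat n$. The left side of~\eqref{eq:design} is then $\frac12|u_\parallel|$, and the same argument gives $\cC(u)\ge2D/(\frac12+CD)$.
\end{proof}

Passing from two vehicles to arbitrarily many thus raises the worst-case factor by less than $28\%$.

\subsection{Small Maneuvers over a Fixed Horizon}

Linearization about the coasting arcs describes the limit of small maneuvers over a fixed horizon. No bound like~\eqref{eq:main} holds in that limit. The proof uses the random-sign method of Salem and Zygmund~\cite{salem}.

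\begin{proposition}[Growth with fleet size]
\label{prop:horizon}
Let $N\ge2$ and $T\ge1$, and let $x^0$ have its orbits in $\cK$. For all sufficiently small $D$, depending on $N$ and $T$, there are targets with the following properties. Each is reachable at time $T$ with one impulse of size $D$. Every shared command of duration at most $T$ that reaches them satisfies
\[
\cC(u)\ge\frac DC\sqrt{\frac{N}{\log(2NT)}} .
\]
\end{proposition}

\begin{proof}
Let $w_i^0(t)$ be the coasting velocities. Apply Hoeffding's inequality and a union bound to independent random signs, on a time grid of spacing $1/N$. Since the derivatives of the $w_i^0$ are bounded, this gives signs $s_i=\pm1$ with
\[
\Bigl|\sum_is_iw_i^0(t)\Bigr|\le C\sqrt{N\log(2NT)}\qquad\text{on }[0,T].
\]
Define target $i$ by an initial tangential impulse $s_iD$ followed by a coast of duration $T$. Reaching all the targets raises $\sum_is_iH_i$ by at least $ND/C$.

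We may assume $\cC(u)\le ND$. For small $D$, the actual velocities then stay within $1/N$ of $w_i^0(t)$. Integrating $\frac{d}{dt}\sum_is_iH_i=u\cdot\sum_is_iw_i$ gives $ND/C\le C\sqrt{N\log(2NT)}\;\cC(u)$.
\end{proof}

\subsection{Remarks on Scope}

\begin{remark}[Leaving close formation]
\label{rem:close}
The construction keeps each vehicle near its own sequence of orbits, but it spreads the vehicles in phase. Staying together has a price. Suppose that two vehicles have relative attitude angle $\theta$, have orbits in $\cK$, and stay within $\rho$ of each other in position and velocity. By~\eqref{eq:gauss}, the difference between their orbits changes at a rate of at most $C(\theta+\rho)|a|$. Removing an initial difference $\Delta$ therefore costs at least $|\Delta|/(C(\theta+\rho))$. When $\rho\ll\theta$, the available authority is at most of order $|a|\theta$, the numerator of the coupling ratio $\kappa$ of~\cite{condie}.
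\end{remark}

\begin{remark}[Idealizations]
The command is open loop, and it assumes exact knowledge of the states and an exact inverse-square field. Collisions between vehicles are not modeled. The exponent $k_2$ produced by the proof is very large, and no attempt has been made to reduce it. Theorem~\ref{thm:main} determines what matched control can achieve and at what cost; it is not a flight algorithm.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Among elliptic orbits of an inverse-square field, and with free final time, matched thrust gives complete control over the positions and velocities of any finite fleet. The only obstruction is that equal body-frame states remain equal, and distinct ones remain distinct. The infimal velocity increment is at most $16/\pi$ times that of the most demanding individual transfer, and no smaller factor holds for all fleets. The constant comes from the primer locus of a circular orbit, which Theorem~\ref{thm:width} shows to be extremal among all ellipses.

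Three questions remain open. One is the true dependence of the duration on the number of vehicles. Another is the best factor for a given $N$, which lies between $4$ and $16/\pi$ already for $N=2$. The third is whether a shared feedback command can retain a bounded factor under navigation error and oblateness.

\appendix

\section{Normal Form of the Primer}
\label{app:normal}

\emph{True anomaly.}
A velocity increment $u$ changes $L$ by $q\times u$, and to first order it changes $\bm e$ by $u\times L+w\times(q\times u)$. For $\lambda=(\lambda_L,\lambda_e)$ this gives
\[
y=L\times\lambda_e+(\lambda_L+\lambda_e\times w)\times q .
\]
Put $\hat r=q/|q|$ and $c=L\times\lambda_e$. Substitute $q=|L|^2\hat r/(1+e\cos f)$ and $w=(\hat t+\hat n\times\bm e)/|L|$. Since $|L|(\lambda_e\times\hat t)\times\hat r=|L|(\lambda_e\cdot\hat r)\hat t=(c\cdot\hat t)\hat t$,
\begin{equation}
y=c+\frac{(c\cdot\hat t)\,\hat t+b\times\hat r}{1+e\cos f},
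\qquad b=|L|^2\lambda_L+|L|\,\lambda_e\times(\hat n\times\bm e).
\label{eq:app_primer}
\end{equation}
The identity $b\times\hat r=(b\cdot\hat n)\hat t-(b\cdot\hat t)\hat n$ yields~\eqref{eq:primer}, with $c_0=b\cdot\hat n$ and $d=-b_\parallel$.

\emph{Eccentric anomaly.}
The quantity
\[
\frac{\hat t}{1+e\cos f}=\frac{\cos E-e+\ii\sqrt{1-e^2}\,\sin E}{1-e^2}
\]
is real-linear in $\zeta-e$. The normal component of $z$ therefore has the form $d'\cdot(\zeta-e)$. For the in-plane component, use
\[
(c\cdot\hat t)\,\hat t=\tfrac12\bigl(c+c^*\hat t^{\,2}\bigr),
\qquad
\frac1{1+e\cos f}=\frac{2\sigma(1-\beta\zeta)(\zeta-\beta)}{(1-\beta^2)^2\,\zeta}
\]
to obtain
\[
z_\parallel=\frac{\sigma(\zeta-\beta)}{(1-\beta^2)^2\,\zeta}
\Bigl[2c_0(\zeta-\beta)+c\,(1-\beta\zeta)+c^*\frac{(\zeta-\beta)^2}{1-\beta\zeta}\Bigr].
\]
Now $(\zeta-\beta)^2=(1-\beta^2)^2\zeta^2-\beta(1-\beta\zeta)\bigl((2-\beta^2)\zeta-\beta\bigr)$. With the real number $\nu=\bigl(2c_0-\beta(3-\beta^2)c_1\bigr)/(1-\beta^2)^2$, the bracket becomes
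\[
(1-\beta^2)^2\Bigl[\frac{c^*\zeta^2}{1-\beta\zeta}+\nu(\zeta-\beta)+c_1+\ii c_2\frac{1+\beta\zeta}{1-\beta^2}\Bigr].
\]
Multiplying out and using $1/\zeta=\zeta^*$ gives
\[
z_\parallel=\sigma c^*\zeta\hat t+\sigma c-2\beta\sigma\nu+A\zeta+A'\zeta^*,
\]
where
\[
A=\sigma\nu+\frac{\ii\sigma\beta c_2}{1-\beta^2},
\qquad
A'=\sigma(\beta^2\nu-\beta c_1)-\frac{\ii\sigma\beta c_2}{1-\beta^2}.
\]
Clearly $c_2\im A\ge0$. Since $e\sigma=\beta$, we also have $e(A+A')=2\beta\sigma\nu-\beta^2c_1$. This proves~\eqref{eq:relations}, and substituting it in the constant term gives~\eqref{eq:normal}. \qed

\section{The First-Moment Bound}
\label{app:moment}

Write $\cA(\xi)=A\xi+A'\xi^*+(d'\cdot\xi)\hat n$, so that $\|\cA\|_F^2=2|A|^2+2|A'|^2+|d'|^2$. Then $u\cdot\cA(\ee^{\ii\vartheta})=\sqrt{1-u_3^2}\,P_1+u_3P_2$, where
\[
P_1=\re\bigl(cA\,\ee^{-\ii\vartheta}+cA'\ee^{-3\ii\vartheta}\bigr),\qquad P_2=d'\cdot\ee^{\ii\vartheta}.
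\]

\emph{Average over $u_3$.}
By homogeneity take $|P_1|=\sin\psi$ and $|P_2|=\cos\psi$, with $\psi\in[0,\pi/2]$. The mean of the absolute value over $u_3$ is
\[
\int_0^1\max\bigl(\sqrt{1-s^2}\,\sin\psi,\ s\cos\psi\bigr)\,ds=\tfrac12(\psi\sin\psi+\cos\psi).
\]
Comparing derivatives shows that $\psi\sin\psi+\cos\psi\ge1+\frac12\sin^2\psi$. Also,
\[
\bigl(1+\tfrac12\sin^2\psi\bigr)^2=\tfrac94\sin^2\psi+\tfrac34\cos^2\psi+\tfrac14\cos^4\psi .
\]
The mean over $u_3$ is therefore at least $\frac14(9P_1^2+3P_2^2)^{1/2}$. Jensen's inequality gives
\begin{equation}
\Av\bigl|u\cdot\cA(\ee^{\ii\vartheta})\bigr|\ge\tfrac14\bigl(9(\Av|P_1|)^2+3(\Av|P_2|)^2\bigr)^{1/2}.
\label{eq:app_jensen}
\end{equation}

\emph{Average over $\vartheta$.}
We have $\Av|P_2|=2|d'|/\pi$. Carleman's inequality~\cite{carleman,vukotic} states that every complex polynomial $\Psi(s)=\sum_k\Psi_ks^k$ satisfies
\[
\sum_k\frac{|\Psi_k|^2}{k+1}\le\Bigl(\frac1{2\pi}\int_0^{2\pi}|\Psi(\ee^{\ii\varphi})|\,d\varphi\Bigr)^2 .
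\]
Take $\Psi(s)=cA'+cA\,s+(cA)^*s^2+(cA')^*s^3$, for which $\Psi(\ee^{2\ii\vartheta})=2\ee^{3\ii\vartheta}P_1$. Then
\[
4(\Av|P_1|)^2\ge\tfrac56|A|^2+\tfrac54|A'|^2\ge\tfrac56\bigl(|A|^2+|A'|^2\bigr).
\]
The quantity under the root in~\eqref{eq:app_jensen} is thus at least
\[
\tfrac{15}{8}\bigl(|A|^2+|A'|^2\bigr)+\tfrac{12}{\pi^2}|d'|^2\ge\tfrac{15}{16}\|\cA\|_F^2,
\]
which proves Lemma~\ref{lem:moment}. \qed

\end{document}
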